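# Finitely Many Errors Let Teams Match Probabilistic Identification of Languages

Claude

*Autonomous unpublished manuscript*

**Abstract**

A team of $l$ learning machines has success ratio $k/l$ when $k$ of its members are required to succeed. Pitt proved that a machine identifying functions in the limit with probability $p$ can be replaced by a team with success ratio at least $p$. Jain and Sharma proved that this fails for languages learned from positive data. At the probabilities $1/2,1/3,\ldots$ no team of the same ratio suffices, even if its final grammars may make a bounded number of errors. They left open the case of a finite but unbounded number of errors.

We show that such errors close the gap at every probability. For each $p>0$ there are $k,l$ with $k/l\ge p$ such that every collection of languages identifiable with probability $p$ is identified, up to finitely many surplus strings, by $k$ out of $l$ deterministic machines. Two machines out of four suffice exactly when $p>12/25$.

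We also characterize, by a finite game, all simulations of exact teams by teams that make finitely many errors. The probabilities at which the success ratio cannot be improved are well-ordered in decreasing order, with order type at least $\varepsilon_0$.

*Key words:* inductive inference, team learning, probabilistic learning, anomalies.

## 1 Introduction

A probabilistic learner can imitate a team by choosing one member at random. The central question about the two models is whether, conversely, a finite team can do the work of a coin. For identification of functions in the limit, Pitt [13] showed that it can. For identification of languages from positive data, Jain and Sharma [9] showed that it cannot. They also found an irregular pattern of inclusions among teams, and one case in which finitely many errors compensate for a weaker team.

This paper makes three contributions.

(a) Every probabilistic language learner can be replaced by a team with at least the same success ratio, provided the team's final grammars may generate finitely many surplus strings (Theorem 4). This settles the question raised after Theorem 14 of [9], at every ratio for which it was asked.

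(b) An exact and decidable criterion is given for when a team making finitely many errors can simulate an exact team (Theorem 2).

(c) The probabilities at which the ratio in (a) is best possible are shown to be well-ordered in decreasing order. They properly include the thresholds of Popperian finite identification (Theorem 5).

Section 2 describes the results and their relation to earlier work. Notation and definitions occupy Sections 3 and 4, and the proofs are in Section 5.

## 2 Discussion

A machine $\mathbf{TxtEx}$-identifies a language if, on every listing of the language, its conjectures converge to a grammar for it. The criterion $\mathbf{TxtEx}^a$ allows the final grammar $a$ errors, and $\mathbf{TxtEx}^*$ allows any finite number. The prefix $\mathbf{Team}^k_l$ asks that $k$ of $l$ machines succeed, and $\mathbf{Prob}^p$ asks for success with probability at least $p$.

For the corresponding criterion $\mathbf{Ex}$ on functions, the work of Smith [16], Pitt [13], and Pitt and Smith [14] gives a complete picture. In particular,
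$$\mathbf{Prob}^p\mathbf{Ex}=\mathbf{Team}^1_{\lfloor 1/p\rfloor}\mathbf{Ex}.$$
For languages, Corollary 12 of [9] states that if $r\ge2$, $a$ is a natural number, and $j$ is even and does not divide $i$, then
$$\mathbf{Team}^j_{jr}\mathbf{TxtEx}\not\subseteq\mathbf{Team}^i_{ir}\mathbf{TxtEx}^a. \tag{1}$$
So no team of ratio $1/r$ with a bounded number of errors captures $\mathbf{Prob}^{1/r}\mathbf{TxtEx}$. Whether (1) extends to $a=*$ was left open.

Our main result is that for every $p\in(0,1]$ there are $k,l$ with $k/l\ge p$ and
$$\mathbf{Team}^k_l\mathbf{TxtEx}\ \subseteq\ \mathbf{Prob}^p\mathbf{TxtEx}\ \subseteq\ \mathbf{Team}^k_l\mathbf{TxtEx}^*.$$
The first inclusion is the trivial one. By (1), the star in the second cannot be replaced by a number. Nor can one insist on $k=1$, by [9, Theorem 10]. At ratio $1/2$, where (1) gives an infinite hierarchy of exact teams, we obtain
$$\mathbf{Prob}^{1/2}\mathbf{TxtEx}\subseteq\mathbf{Team}^2_4\mathbf{TxtEx}^*.$$

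The closest earlier results are the inclusion $\mathbf{Team}^5_8\mathbf{TxtEx}\subseteq\mathbf{Team}^2_3\mathbf{TxtEx}^*$ of [9, Theorem 31] and the work of Ambainis [2] on $\mathbf{PFIN}$. In that model a learner of functions makes a single conjecture, which must be a total program. Ambainis proved that teams match probability for $\mathbf{PFIN}$, and that its thresholds are well-ordered with type $\varepsilon_0$. His survey [1] singles out language identification as a case where general results were lacking.

His theorems do not simply transfer to languages. A simulating grammar can be misled infinitely often by conjectures that are later withdrawn. To keep its errors finite, it must remain tied to one of the grammars that were present when it was issued. This restriction creates thresholds that $\mathbf{PFIN}$ does not have, such as $35/82$.

We express the restriction as a game on trees. Games were used for inclusion problems in function learning by Kummer and Stephan [11] and by Ambainis et al. [3]. Labelled trees were used for $\mathbf{PFIN}$ by Kummer [10]. Our diagonalization builds on the self-describing languages and the merging of grammars in [9].

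The main step is to round a continuous strategy in the game to a finite one with no loss in the ratio. Ordinary rounding does not do this, because its errors accumulate. We round by an additive map, obtained from a Hamel basis, which preserves every linear relation among the weights. A compactness argument then shows that some finite team size works.

## 3 Notation

We follow [15] for recursion theory. $N$ is the set of natural numbers. $W_g$ is the r.e. language with grammar (index) $g$, and $W_{g,s}$ is the part enumerated in $s$ steps. $K$ is the halting set, with finite approximations $K_s$. The $i$-th *column* of $L\subseteq N$ is $\{y\mid\langle i,y\rangle\in L\}$, where $\langle\cdot,\cdot\rangle$ is a computable pairing function. We write $L=^aL'$ if the two sets differ in at most $a$ elements, and $L=^*L'$ if they differ in finitely many.

The letters $\sigma,\tau$ denote finite sequences over $N\cup\{\#\}$, and $\sigma\tau$ is their concatenation. The set of numbers in $\sigma$ is $\mathrm{content}(\sigma)$. A *text* $T$ for $L$ is an infinite sequence with content $L$. Its initial segment of length $s$ is $T[s]$, and its Turing jump is $T'$.

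For a nonnegative vector or finitely supported function $w$, the sum of the entries is $\|w\|$. Inequalities between such objects are read pointwise.

## 4 Definitions

### 4.1 Identification Criteria

A learning machine is a computable map from finite sequences to grammars.

**Definition 1** [8, 6, 12, 13, 9] Let $a\in N\cup\{*\}$, $1\le m\le n$, and $0<p\le 1$.

(a) A machine $\mathbf{TxtEx}^a$-*identifies* a text $T$ for $L$ if its outputs on $T[0],T[1],\ldots$ converge to some $g$ with $W_g=^aL$.

(b) A team of $n$ machines $\mathbf{Team}^m_n\mathbf{TxtEx}^a$-*identifies* $L$ if each text for $L$ is $\mathbf{TxtEx}^a$-identified by at least $m$ of them.

(c) A machine with a fair coin $\mathbf{Prob}^p\mathbf{TxtEx}^a$-*identifies* $L$ if it $\mathbf{TxtEx}^a$-identifies each text for $L$ with probability at least $p$.

The same symbols denote the classes of collections of r.e. languages that one team or machine identifies. The superscript $0$ is omitted.

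By delaying its conjectures, we may assume that a probabilistic machine always halts on $\sigma$ and uses at most as many coin flips as $\sigma$ has entries.

### 4.2 The Painting Game

**Definition 2** In the game $\Gamma(m,n;k,l)$, Builder (he) and Painter (she) grow a rooted tree. Each node $\nu$ receives a finite set $X_\nu$ of *votes*, each of weight $1$, and a set $Z_\nu$ of $k$ *colours*. Both come from infinite supplies. The *branch* of $\nu$ consists of $\nu$ and its ancestors, and $B_\nu$ is the set of votes on that branch.

In each round Builder adds a node $\nu$. The first node is the root. Any later node is a child of an existing node $\mu$ and has $X_\nu=I\cup Y$. Here $Y$ consists of new votes. The *inherited* set $I$ is a proper subset of $X_\mu$, disjoint from the sets inherited by earlier children of $\mu$. For every node, $X_\nu$ must have weight $m$ and $B_\nu$ must have weight at most $n$.

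Painter then chooses $Z_\nu$ so that

(P1) at most $l$ colours occur on each branch, and

(P2) any two nodes that share a colour also share a vote.

Builder wins if Painter is ever unable to answer. Otherwise Painter wins.

We use two variants. In $\Gamma_{\mathbb Q}(m,n;k,l)$, the numbers $m,n$ are rational, and Builder gives each new vote a positive rational weight. In the *short* version of either game, once Builder adds a node with $I=\emptyset$, all later nodes must be its descendants.

The nodes containing a given vote form a downward path. Hence:

(G) Nodes that share a vote or a colour are comparable in the tree. If $\mu$ lies between $\beta$ and $\nu$ on a branch, then $X_\beta\cap X_\nu\subseteq X_\mu$.

These games are determined, since Builder wins only at a finite time. Up to renaming unused colours, Painter has finitely many answers in each round. By König's lemma, any win that Builder can force is therefore witnessed by a finite strategy tree. So the finite plays from which he can force a win form an r.e. set. If Painter wins, she has a $K$-computable winning strategy: choose the first legal answer that avoids this set.

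## 5 Results

### 5.1 Tallies and Locks

The *tally* of a team assigns to $\sigma$ the function $V(\sigma)$ whose value at $g$ is the number of members that output $g$ on $\sigma$. For a probabilistic machine, the value is the probability of output $g$. In both cases $V(\sigma)$ is a finite rational table computable from $\sigma$. Its total $\|V(\sigma)\|$ is the size of the team in the first case and $1$ in the second.

Let $w$ be a finite nonnegative rational table. Call $(\sigma,w)$ a *lock on* $L$ if $\mathrm{content}(\sigma)\subseteq L$ and $V(\sigma\tau)\ge w$ for every $\tau$ with $\mathrm{content}(\tau)\subseteq L$. The oracle $K$ decides whether a pair is a lock on $W_g$. The oracle $T'$ decides whether it is a lock on $\mathrm{content}(T)$.

The following is a version of the locking sequence lemma of Blum and Blum [4].

**Lemma 1** *Let $V$ be the tally of a team that $\mathbf{Team}^m_n\mathbf{TxtEx}^a$-identifies $L$, or of a machine that $\mathbf{Prob}^p\mathbf{TxtEx}^a$-identifies $L$. In the second case let $m<p$ be a positive rational. Then every $\sigma$ with content in $L$ has an extension $\sigma'$ with a lock $(\sigma',w)$ on $L$ such that $\|w\|=m$, and $W_g=^aL$ whenever $w(g)>0$. For a team, $w$ can be taken integer-valued.*

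**Proof.** Let $w$ range over the countably many tables of the kind described. For each text $T$ for $L$ there are $w$ and $t$ with $V(T[s])\ge w$ for all $s\ge t$. For a team this is immediate. For a probabilistic machine, choose $t$ so that the probability of having converged successfully by time $t$ exceeds $m$.

Consider the complete metric space of infinite sequences over $L\cup\{\#\}$ that extend $\sigma$. The texts for $L$ are comeager in it. They are covered by the countably many closed sets $\{T\mid(\forall s\ge t)\,V(T[s])\ge w\}$. By Baire's theorem, one of these sets contains every extension of some $\sigma'$, which we may take of length at least $t$. Then $(\sigma',w)$ is a lock on $L$. ∎

### 5.2 Simulation

**Theorem 1**

(a) *If Painter wins the short version of $\Gamma(m,n;k,l)$, then $\mathbf{Team}^m_n\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$.*

(b) *If Painter wins the short version of $\Gamma_{\mathbb Q}(m,1;k,l)$ and $p>m$, then $\mathbf{Prob}^p\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$.*

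*In both cases, on each text for an identified language $L$, at least $k$ of the simulating machines converge to grammars for $L$ together with finitely many further strings.*

**Proof.** Votes will stand for conjectures of the given learner, and colours for conjectures of the new team. A grammar has no access to the text. We therefore grow the tree by a process that needs only $K$, which a grammar can approximate. The text is used to select a branch and, finitely often, to start the process again.

Let $V$ be the given tally, and put $n=1$ in case (b). Fix a $K$-computable winning strategy for Painter. She follows it throughout.

Each vote $v$ will carry a grammar $g(v)$, and each node $\nu$ a sequence $\sigma_\nu$. For a set $B$ of votes, let $[B]$ be the table giving the total weight that $B$ places on each grammar. A node $\nu$ is *valid on* a set $S$ if $(\sigma_\nu,[B_\nu])$ is a lock on $S$. If $\nu$ is valid on some set, then $B_\nu$ has weight at most $n$.

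For $I\subsetneq X_\nu$, an *extension* of $(\nu,I)$ is a description of a child of $\nu$ that inherits $I$. It lists new votes, with grammars and weights, that bring the weight up to $m$, and it gives a sequence extending $\sigma_\nu$. Fix an effective enumeration of the extensions.

Let $L$ be an identified language and $T$ a text for it. Call $v$ *correct* if $W_{g(v)}=L$.

*Claim.* If $\nu$ is valid on $L$ and $I\subsetneq X_\nu$ contains all correct votes of $B_\nu$, then $(\nu,I)$ has an extension valid on $L$.

To prove this, take a lock $(\sigma',w)$ from Lemma 1 with $\sigma'$ extending $\sigma_\nu$. Then $(\sigma',\max([B_\nu],w))$ is also a lock on $L$. Since $w$ is supported on grammars for $L$, the positive part of $w-[B_\nu]$ has total at least $m$ minus the weight of $I$. Choose the new votes from this positive part. The claim follows.

*Sessions.* A session starts from a finite play $\pi$, with grammars and sequences attached. It works on the last node of $\pi$ and the descendants of that node.

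Begin {stage $t$ of the session}

For each node $\nu$ of the session that was created before this stage, do the following.

1. Take the votes of $X_\nu$ not yet inherited by a child, and divide them into classes according to the set $W_{g(v)}\cap[0,t)$.
2. For each class $I\ne X_\nu$, look among the first $t$ extensions of $(\nu,I)$ for one that is valid on $W_{g(v)}$ for every $v\in I$. If there is one, add the first such child and let Painter answer.

End {stage $t$}

A session is computable from $\pi$ and $K$, and all its moves are legal.

*Following a branch.* The next procedure uses the oracle $T'$. It searches for a root valid on $L$, which exists by Lemma 1. It lets Painter answer and starts a session. It then keeps a *followed* node $\nu$, initially the root, with this invariant: $\nu$ is valid on $L$, and all correct votes of $B_\nu$ lie in $X_\nu$.

After stage $t$ of the session, let
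$$I_t=\{v\in X_\nu\mid W_{g(v)}\cap[0,t)=L\cap[0,t)\}.$$

- If a child inheriting $I_t$ was just added to $\nu$ and is valid on $L$, follow that child.
- If such a child was added but is not valid on $L$, or if $I_t=\emptyset$, *restart* as described below.
- Otherwise stay at $\nu$.

At a restart, $B_\nu$ has no correct vote. Indeed, a correct vote would lie in $I_t$ and would make the added child valid on $L$. By the Claim, the procedure can find an extension of $(\nu,\emptyset)$ valid on $L$. It adds this child, lets Painter answer, and follows it. It abandons the old session and starts a new one from the resulting play.

The invariant is preserved, and the whole play obeys the short rules. Each restart adds weight $m$ to the followed branch, so there is a last session.

Whenever a colour $z$ appears on the followed branch for the first time, the procedure outputs a grammar $G(\pi,z)$, where $\pi$ is the starting play of the current session. By (P1) it outputs at most $l$ grammars.

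*The grammars.* At step $s$, the grammar $G(\pi,z)$ runs the session from $\pi$ for $s$ steps with $K_s$ in place of $K$, stopping before any illegal move. It finds the first and the last node coloured $z$ in the resulting play, if there are any. By (P2) these nodes share a vote. It picks such a vote $v$ and enumerates $W_{g(v),s}$.

*Verification.* For a colour $z$, let $\beta(z)$ be the first node coloured $z$. If $z$ occurs in the last session, then $\beta(z)$ belongs to that session, since its nodes share no votes with earlier nodes. Call $z$ *good* if it colours a followed node $\mu$ of the last session such that every vote in $X_{\beta(z)}\cap X_\mu$ is correct. We show that at least $k$ colours are good.

*Case 1: There is a last followed node $\nu$.* For large $t$, the set $I_t$ is the set $I$ of correct votes of $X_\nu$, and $I\ne\emptyset$. No child inherits a vote of $I$, since such a child would have caused a move or a restart. If $I\ne X_\nu$, the Claim gives an extension of $(\nu,I)$ that step 2 eventually finds, a contradiction. So $I=X_\nu$, and all $k$ colours of $\nu$ are good.

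*Case 2: Infinitely many nodes are followed.* By (P1), at least $k$ colours occur on infinitely many of them. Let $z$ be one of these colours. Each incorrect vote of the finite set $X_{\beta(z)}$ is eventually excluded from $I_t$. It is then absent from all followed nodes created later. So $z$ is good.

Now let $z$ be good, with witness $\mu$. For large $s$, the run made by $G(\pi,z)$ agrees with the true session through the colouring of $\mu$. Its first node coloured $z$ is then $\beta(z)$. By (G), its last such node is $\mu$ or a descendant of $\mu$, and the chosen vote lies in $X_{\beta(z)}\cap X_\mu$. Thus for all large $s$ the grammar enumerates $W_{g,s}$ for one of finitely many grammars $g$ for $L$. It generates $L$ and finitely many further strings.

Finally we define the team. On $T[s]$, machine $j$ runs the procedure for $s$ steps, using the $s$-step approximation to $T'$ obtained from $T[s]$. It outputs the $j$-th grammar produced, or $0$ if there is none. A halting oracle computation makes finitely many queries. So if the true procedure outputs a $j$-th grammar, machine $j$ converges to it. ∎

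### 5.3 Diagonalization

The next theorem shows that the simulation above is exhaustive for teams.

**Theorem 2** *For $1\le m\le n$ and $1\le k\le l$, the following are equivalent.*

(a) $\mathbf{Team}^m_n\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$.

(b) *Painter wins $\Gamma(m,n;k,l)$.*

(c) *Painter wins the short version of $\Gamma(m,n;k,l)$.*

In the short version the tree has depth at most $n-m$, and each node has at most $m+1$ children. The game is thus finite up to renaming, which gives the following.

**Corollary 1** *The relation $\mathbf{Team}^m_n\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$ is decidable from $m,n,k,l$.*

**Proof of Theorem 2.** Clearly (b) implies (c), and (c) implies (a) by Theorem 1. Suppose (b) fails, and fix a finite winning strategy for Builder.

Let $\mathcal L$ consist of the languages $L$ such that, for at least $m$ values $i\in\{1,\ldots,n\}$, column $i$ of $L$ has a maximum and that maximum is a grammar for $L$. Then $\mathcal L\in\mathbf{Team}^m_n\mathbf{TxtEx}$, because machine $i$ can output the largest element seen in column $i$. Assume that some team $\mathbf{Team}^k_l\mathbf{TxtEx}^*$-identifies $\mathcal L$, and let $V$ be its tally.

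We play Builder's strategy and read Painter's answers from locks of $V$. Each node tries candidate locks in turn. If it rejects them forever, it builds a language in $\mathcal L$ on which the team fails. If every node settles, Painter has survived a winning strategy.

The operator recursion theorem [5] supplies an increasing computable sequence of grammars whose enumerations we control. These serve as votes. A number is *fresh* if it exceeds all numbers used so far, including the coordinates of all pairs used.

We keep a list of *active* nodes in order of creation. Each active node $\nu$ has the following data.

- A growing finite set $L_\nu$. Everything put into $L_\nu$ is at once enumerated into $W_g$ for all $g\in X_\nu$.
- A decidable set $U_\nu$ of permitted numbers, given by a finite description.
- A finite set of *markers*, which are pairs $\langle0,y\rangle$ in $L_\nu$.
- Possibly a *guess* $(\sigma_\nu,w_\nu)$, with $w_\nu$ integer-valued and $\|w_\nu\|=k$. It represents the answer $Z_\nu=\{(h,j)\mid j<w_\nu(h)\}$.

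To *create* $\nu$ with parent $\mu$ and inherited set $I$, take fresh grammars as its new votes. Assign to each new vote $g$ a column $i(g)\in\{1,\ldots,n\}$, so that the votes in $B_\nu$ have distinct columns. Put into $L_\nu$ the content of $\sigma_\mu$, everything enumerated so far by members of $I$, and the pairs $\langle i(g),g\rangle$ for the new votes. Then take a fresh $b$ and set
$$U_\nu=L_\nu\cup\{\langle i,y\rangle\mid y>b\text{ and column }i\text{ is assigned to no vote in }B_\nu\}.$$
The new node has no markers and no guess. For the root, read $I$ and $\sigma_\mu$ as empty. The root is created at stage $0$.

An active node $\nu$ *requires attention* at stage $s$ if one of the following holds.

(A) It has no guess.

(B) One of the first $s$ sequences $\tau$ has content in $U_\nu$ and satisfies $V(\sigma_\nu\tau)\not\ge w_\nu$.

(C) Some later active node $\lambda$ with $X_\lambda\cap X_\nu=\emptyset$ has a marker $z$ such that $z\in W_{h,s}$ for some $h$ with $w_\nu(h)>0$.

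Fix an effective list in which every pair $(\sigma,w)$, with $w$ integer-valued and $\|w\|=k$, occurs infinitely often.

Begin {stage $s>0$}

If no active node requires attention, check whether the guesses satisfy (P1) and (P2). If they do, create the next node prescribed by Builder's strategy.

If some active node requires attention, the first such node $\nu$ *acts* as follows.

1. Cancel all later nodes.
2. If (B) holds, add $\mathrm{content}(\tau)$ to $L_\nu$. Otherwise, if (C) holds, delete $z$ from $U_\nu$.
3. Add to $L_\nu$ everything enumerated so far by members of $X_\nu$. Add also a new marker $\langle0,y\rangle$ with $y$ fresh.
4. Discard the guess, if any. If this is the $t$-th action of $\nu$, consider the $t$-th pair $(\sigma,w)$ in the list. Adopt it as the guess provided that $\sigma$ extends the parent's sequence $\sigma_\mu$, that $\mathrm{content}(\sigma)\subseteq L_\nu$, and that $W_{h,s}$ contains a marker of $\nu$ for every $h$ with $w(h)>0$.

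End {stage $s$}

*Claim.* At all times, each active node $\nu$ has these properties.

(i) If $\mu$ is its parent, then $U_\nu\subseteq U_\mu$.

(ii) For $g\in X_\nu$, the part of $W_g$ enumerated so far contains $L_\nu$ and lies in $U_\nu$.

(iii) For $g\in X_\nu$, we have $\langle i(g),g\rangle\in L_\nu$, and $g$ is the maximum of column $i(g)$ of $U_\nu$.

(iv) If $\lambda$ is a later active node with $X_\lambda\cap X_\nu=\emptyset$, then no member of $X_\nu$ has enumerated a marker of $\lambda$.

We prove these together by induction on the stage. At the creation of $\nu$, properties (i)–(iii) follow from freshness and from the properties of the parent. While $\nu$ remains active, only $\nu$ and its descendants enumerate into members of $X_\nu$, and they enumerate only elements of $U_\nu$. A deletion from $U_\nu$ comes after its descendants are cancelled, and it preserves (ii) because of (iv).

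For (iv), let $z$ be a marker of an active node $\lambda$. It was fresh when chosen, all nodes later than $\lambda$ had just been cancelled, and no earlier node has acted since. We show by induction that $z\notin U_\kappa$ for each node $\kappa$ created since then that is not a descendant of $\lambda$.

Up to the creation of such a $\kappa$, only votes of $\lambda$ and of its present or cancelled descendants have enumerated $z$. The node $\kappa$ is incomparable with $\lambda$, so it inherits none of these votes. The sequence of its parent $\mu$ also avoids $z$: either it was chosen before $z$, or $z\notin U_\mu$ by induction. Finally, the bound $b$ for $\kappa$ is fresh. Hence $z\notin U_\kappa$.

It follows that $z$ is enumerated only by members of $X_\lambda$ and by votes introduced below $\lambda$. No member of $X_\nu$ is of either kind. This proves the Claim.

The length of the active list is bounded, because Builder's strategy is finite. So one of two cases occurs.

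*Case 1: From some stage on, the list is constant and no node acts.*

Every active node then has a guess, and neither (B) nor (C) ever holds again. If $\nu$ is on the branch of $\lambda$, then $\sigma_\lambda$ extends $\sigma_\nu$, and its content lies in $U_\nu$ by (i) and (ii). Since (B) fails, $V(\sigma_\lambda)\ge w_\nu$. So the branch of $\lambda$ carries at most $\|V(\sigma_\lambda)\|=l$ colours, which is (P1).

If $\nu$ and a later node $\lambda$ share a colour $(h,j)$, then $W_h$ contains a marker of $\lambda$ by step 4. Since (C) fails, the two nodes share a vote, which is (P2). The construction would therefore create another node, a contradiction.

*Case 2: Some node $\nu$ is never cancelled and acts infinitely often.*

Let $L$ be the union of the successive values of $L_\nu$. By step 3, $W_g=L$ for all $g\in X_\nu$. By (iii), $L\in\mathcal L$. Lemma 1 gives a lock $(\sigma,w)$ on $L$ in which $\sigma$ extends the parent's sequence, $\|w\|=k$, and $W_h=^*L$ whenever $w(h)>0$.

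Since $L$ contains infinitely many markers of $\nu$, this pair eventually meets the conditions of step 4. It is therefore adopted and discarded infinitely often. It is never discarded through (B), for then $\tau$ would have content in $L$, contrary to the definition of a lock. So it is discarded infinitely often through (C).

Each time, a marker $z$ that lies in some $W_h$ with $w(h)>0$ is deleted from $U_\nu$. By (ii), $z\notin L$. These markers are distinct, because the node owning $z$ is cancelled. Hence $W_h-L$ is infinite for some $h$ with $w(h)>0$, a contradiction. ∎

### 5.4 A Rounding Tool

To find strategies for Painter we use a second game, which records only numbers. Votes and colours are sorted into generations, the oldest first.

**Definition 3** A position of the *counting game* $C_k$ is a tuple $(x,r;y,f)$. For some $d\ge0$, it has $x\in\mathbb R_{\ge0}^d$ with $\|x\|\le1$, and $y\in N^d$ with $\|y\|\le k$. The *reserves* are a real $r\ge0$ and an integer $f\ge0$. We call $\|x\|$ the *mass* of $x$. We require $y$ to be *anchored* to $x$, meaning that
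$$y_i>0\ \Longrightarrow\ x_1+\cdots+x_i>0.$$
Builder has two kinds of move.

*Split.* He writes $x=x^0+x^1$ with nonnegative parts. Painter chooses $y^0,y^1\in N^d$, anchored to $x^0,x^1$ respectively, with $y^0+y^1\le y$. Builder chooses $b\in\{0,1\}$, and the new position is $(x^b,r;y^b,f)$.

*Call.* This is allowed if $\|y\|<k$ and $\|x\|+r\ge1$. Painter must choose an integer vector $y'$ with $0\le y'\le y$ and $k-\|y'\|\le f$. She loses if there is none. A generation is added, and the new position is
$$\bigl((x,\,1-\|x\|),\ r+\|x\|-1;\ \ (y',\,k-\|y'\|),\ f+\|y'\|-k\bigr).$$

Painter wins all infinite plays. A position is *safe* if she has a winning strategy from it. Otherwise Builder has one. We write $\mathrm{Start}(r,f)$ for the position with $d=0$.

**Lemma 2** *If $\mathrm{Start}(u,l)$ is safe in $C_k$ and $1\le n/m\le u$, then Painter wins $\Gamma_{\mathbb Q}(m,n;k,l)$.*

**Proof.** Divide all weights by $m$, and write $\mathrm{wt}$ for weight. Call a vote of $X_\nu$ *available* if no child of $\nu$ has inherited it.

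For each node $\nu$, Painter keeps a safe position $(x,r;y,f)$. With it she keeps disjoint sets $A_1,\ldots,A_d$ of available votes, with $\mathrm{wt}(A_i)=x_i$. She also keeps disjoint sets $Q_1,\ldots,Q_d\subseteq Z_\nu$ of colours not yet passed to a child, where $Q_i$ has $y_i$ members. Let $E$ be the set of available votes outside the $A_i$. She maintains three conditions.

1. $r\ge u-\mathrm{wt}(B_\nu)+\mathrm{wt}(E)$.
2. The branch of $\nu$ carries $l-f$ colours.
3. Every node on that branch with a colour in $Q_i$ contains $A_1\cup\cdots\cup A_i$.

At the root she makes a call from $\mathrm{Start}(u,l)$ and uses $k$ new colours.

Suppose Builder adds a child $\lambda$ of $\nu$ that inherits $I$. She treats this as the split with $x^0_i=\mathrm{wt}(A_i\cap I)$, and answers so that both resulting positions are safe. She passes the sets $A_i\cap I$, and $y^0_i$ colours from each $Q_i$, to $\lambda$. She retains the sets $A_i-I$, and $y^1_i$ other colours from each $Q_i$, at $\nu$. Condition 1 holds at $\lambda$, since each new vote adds equally to $\mathrm{wt}(B_\lambda)$ and to $\mathrm{wt}(E)$.

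If $\|y^0\|=k$, the passed colours form $Z_\lambda$. Otherwise a call is legal at $\lambda$, because there $1-\|x^0\|=\mathrm{wt}(E)\le r$. She makes a safe answer $y'$, keeps the corresponding colours, and completes $Z_\lambda$ with new ones. The new colours become $Q_{d+1}$, and $E$ becomes $A_{d+1}$. All three conditions are preserved.

Condition 2 gives (P1). A colour is passed from a node to at most one child, so the nodes with a given colour lie on one branch. Condition 3 and anchoring then give (P2). ∎

**Lemma 3** *Suppose $\mathrm{Start}(r_0,l_0)$ is safe in $C_{k_0}$. If $c$ is a positive integer, $f\ge cl_0$, and $\|x\|+r\le r_0$, then $(x,r;0,f)$ is safe in $C_{ck_0}$.*

**Proof.** Painter has no choices before the first call. At that call she imagines a call from $\mathrm{Start}(r_0,l_0)$. Thereafter she treats all generations present just after this call as a single one. She follows her winning strategy in the imagined game, multiplying all colour counts by $c$.

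The real $r$ never exceeds the imagined one, so every real call is legal in the imagined game. The real $f$ is always at least $c$ times the imagined one. The colours of the merged generation belong to the youngest of its real generations, so anchoring is the same in the two games. ∎

Informally, if colours were divisible and $l=ku$, Painter could survive from $\mathrm{Start}(u,l)$ by keeping $y=kx$. The next theorem says that for a suitable $k$ she can do as well with whole colours, and even tolerate a slightly larger reserve for Builder.

**Theorem 3** *For every real $u\ge0$ there are integers $k\ge1$ and $0\le l\le ku$, and a real $\epsilon>0$, such that $\mathrm{Start}(u+\epsilon,l)$ is safe in $C_k$.*

**Proof.** We use induction on $\lfloor u\rfloor$. If $u<1$, take $k=1$, $l=0$ and $\epsilon<1-u$. No call is then possible. Now let $u\ge1$, and assume the theorem for all numbers in $[0,u-1]$.

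*Small parts.* For $0\le\rho\le u-1$, let $\gamma(\rho)$ be the supremum of the numbers $r_0\le u$ such that $\mathrm{Start}(r_0,l_0)$ is safe in $C_{k_0}$ for some $k_0$ and some $l_0\le k_0\rho$. The function $\gamma$ is nondecreasing. By the induction hypothesis and Lemma 3, $\gamma(\rho)>\rho$. Put
$$\delta(\rho)=\frac{\gamma(\rho)-\rho}{3}>0.$$

*Additive rounding.* Choose a basis of $\mathbb R$ over $\mathbb Q$ that contains $1$, and also contains $u$ if $u$ is irrational. Put $k_t=(t!)^2$. Let $\Psi_t:\mathbb R\to\mathbb Q$ be the $\mathbb Q$-linear map with $\Psi_t(e)=t!\lfloor t!\,e\rfloor$ for each basis element $e$. Then $\Psi_t(q)=k_tq$ for rational $q$, and $\Psi_t(u)\le k_tu$.

Each real is a finite rational combination of basis elements. So for each fixed $\xi\in\mathbb R$, the value $\Psi_t(\xi)$ is an integer for large $t$, and $\Psi_t(\xi)/k_t\to\xi$. In particular, for large $t$ it has the same sign as $\xi$. Thus $\Psi_t$ eventually preserves any fixed finite set of inequalities, strict or not. We apply $\Psi_t$ to vectors coordinatewise.

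*Bad pairs.* Call $(\xi,\rho)\in\mathbb R^d\times[0,u-1]$ *bad* if, for the $t$ in some infinite set, there are unsafe positions
$$P_t=(x_t,r_t;\Psi_t(\xi),\Psi_t(\rho))\quad\text{of }C_{k_t}$$
with $x_t\to\xi$ and $r_t\to\rho$. A bad pair has $\xi\ge0$ and $\|\xi\|\le1$.

Suppose the theorem fails for $u$. Then $\mathrm{Start}(u+1/t,\Psi_t(u))$ is unsafe in $C_{k_t}$ for large $t$. Splits do not change a starting position. So the position after the first call,
$$\bigl((1),\,u-1+1/t;\ (k_t),\,\Psi_t(u-1)\bigr),$$
is unsafe as well. Hence $((1),u-1)$ is bad.

*Claim.* For each bad pair $(\xi,\rho)$ there is a bad pair $(\xi',\rho')$ of one of the following types.

(a) $\rho'=\rho$, $\xi'\le\xi$, and $\|\xi'\|\le\|\xi\|-\delta(\rho)$.

(b) $\rho'=\rho$, $\xi'\le\xi$, $\xi\neq0$, and $\xi'$ vanishes at the first nonzero coordinate of $\xi$.

(c) $\|\xi\|<1$, and for some $\eta\le\xi$ we have $\xi'=(\eta,1-\|\eta\|)$ and $\rho'=\rho+\|\eta\|-1$.

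To prove this, take positions $P_t$ witnessing badness and write $\delta=\delta(\rho)$. Choose a safe position $\mathrm{Start}(r_0,l_0)$ of some $C_{k_0}$, with $r_0>\rho+2\delta$ and $l_0/k_0\le\rho$. For large $t$, the number $k_0$ divides $k_t$, we have $r_t\le\rho+\delta$, and
$$\Psi_t(\rho)\ge\Psi_t(l_0/k_0)=(k_t/k_0)\,l_0.$$
By Lemma 3, for large $t$,
$$(x,r_t;0,\Psi_t(\rho))\text{ is safe whenever }\|x\|\le\delta. \tag{2}$$

Let Builder follow a winning strategy from $P_t$. Every position reached is unsafe. Call a split *minor* if one part has mass at most $\delta$ and $\Psi_t(\xi)$ is anchored to the other part. Painter answers a minor split by giving all her colours to that other part. By (2), Builder must choose it.

Since Builder wins, he eventually calls or makes a split that is not minor. Let this first happen at the position $(x'_t,r_t;\Psi_t(\xi),\Psi_t(\rho))$, where $x'_t\le x_t$. Passing to a subsequence, assume that the kind of move is the same for all $t$, and that $x'_t$ converges to some $\eta\le\xi$.

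*Case 1: The move is a call.* Legality gives $\Psi_t(\|\xi\|)<k_t$, so $\|\xi\|<1$. It also gives $\|\eta\|+\rho\ge1$ in the limit. For large $t$, Painter may answer with $\Psi_t(\eta)$, because
$$0\le\Psi_t(\eta)\le\Psi_t(\xi)\quad\text{and}\quad k_t-\|\Psi_t(\eta)\|=\Psi_t(1-\|\eta\|)\le\Psi_t(\rho).$$
By additivity, the resulting positions witness that the pair in (c) is bad.

*Case 2: The move is a split $x'_t=x^0_t+x^1_t$ that is not minor.* Passing to a subsequence, assume $x^b_t\to\eta^b$ for $b=0,1$. Painter answers with $\Psi_t(\eta^0)$ and $\Psi_t(\eta^1)$. For large $t$ this is legal. The two vectors are nonnegative and sum to $\Psi_t(\eta)\le\Psi_t(\xi)$. They are anchored, because $\Psi_t(\eta^b_i)>0$ implies $\eta^b_i>0$, and then coordinate $i$ of $x^b_t$ is eventually positive.

On a further subsequence Builder always chooses the same part, say part $0$. So $(\eta^0,\rho)$ is bad. If $\|x^1_t\|>\delta$ infinitely often, then $\|\eta^1\|\ge\delta$ and we have type (a). Otherwise, since the split is not minor, $\Psi_t(\xi)$ is not anchored to $x^0_t$ for large $t$. For large $t$ the vectors $\Psi_t(\xi)$ and $\xi$ have the same nonzero coordinates. Thus $\xi\ne0$, and $x^0_t$ vanishes at the first nonzero coordinate of $\xi$. So does $\eta^0$, and we have type (b). This proves the Claim.

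*No infinite sequence of such steps exists.* The Claim yields an infinite sequence of bad pairs $(\xi_j,\rho_j)$. Along it, a coordinate never increases once it has been created. At each step the nonnegative quantity $\Phi_j=\|\xi_j\|+\rho_j$ falls by exactly the total decrease of the existing coordinates.

The numbers $\rho_j$ are nonincreasing, with a limit $\rho_\infty\ge0$. Since $\gamma$ is nondecreasing,
$$\liminf_j\delta(\rho_j)\ge\delta(\rho_\infty)>0.$$
So only finitely many steps have type (a). A step of type (c) produces $\|\xi'\|=1$, so two such steps are never consecutive. Hence infinitely many steps have type (b).

Each step of type (b) removes the first nonzero coordinate. Therefore every coordinate eventually becomes $0$, and infinitely many steps have type (c). After a step of type (c) the coordinates sum to $1$. By the time they have all vanished, $\Phi_j$ has fallen by at least $1$. This happens infinitely often, contradicting $\Phi_j\ge0$. ∎

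### 5.5 Team Language Identification for an Arbitrary Success Ratio

We can now prove the main result.

**Theorem 4** *For every $p\in(0,1]$ there are $k\le l$ with $k/l\ge p$, and a number $p_0<p$, such that*
$$\mathbf{Prob}^q\mathbf{TxtEx}\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*\qquad\text{for all }q>p_0.$$
*In particular this holds for $q=p$. The simulating team can be chosen so that on each text for an identified language, $k$ members converge to grammars whose only errors are finitely many surplus strings.*

**Corollary 2** *For all $1\le m\le n$ there is an $i$ with $\mathbf{Prob}^{m/n}\mathbf{TxtEx}\subseteq\mathbf{Team}^{im}_{in}\mathbf{TxtEx}^*$.*

**Corollary 3** *For each $r\ge2$ there is an $i$ such that $\mathbf{Team}^j_{jr}\mathbf{TxtEx}\subseteq\mathbf{Team}^i_{ir}\mathbf{TxtEx}^*$ for all $j$. Thus for no $r$ does (1) extend to $a=*$.*

**Proof of Theorem 4 and its corollaries.** Apply Theorem 3 with $u=1/p$. Then $l\le k/p$, and $l\ge k$ because Painter survives the first call. Choose a rational $p_0$ with $1/(u+\epsilon)\le p_0<p$. By Lemma 2, Painter wins $\Gamma_{\mathbb Q}(p_0,1;k,l)$. Theorem 1(b) gives the result.

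For Corollary 2, take $p=m/n$ and $i=k$. Replace each member of the team by $m$ copies. This gives $lm\le kn$ machines, of which $km$ succeed. Add arbitrary machines to reach $kn$. Corollary 3 follows from the case $m=1$, $n=r$. For its last sentence take $j=2i$. ∎

### 5.6 Success Ratios That Cannot Be Improved

Call $p\in(0,1]$ *critical* if $\mathbf{Prob}^p\mathbf{TxtEx}\not\subseteq\mathbf{Team}^k_l\mathbf{TxtEx}^*$ whenever $k/l>p$.

Let $\mathcal A$ be the least set that contains $1$ and is closed under the following rule.

(R) If $u_1,\ldots,u_s\in\mathcal A$, and the numbers $x_i=u_i-u+1$ are nonnegative with sum $1$, then $u\in\mathcal A$.

We use two published facts. The reciprocals of the members of $\mathcal A$ are the probability thresholds of $\mathbf{PFIN}$, and $\mathcal A$ has order type $\varepsilon_0$ [2]. The members of $\mathcal A$ in $(1,9/4)$ are the numbers $2-1/i$ and $9/4-1/(2i)$ for integers $i\ge2$ ([7]; see [1, Section 4]).

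**Theorem 5**

(a) *The critical probabilities are well-ordered in decreasing order.*

(b) *If $u\in\mathcal A$, then $1/u$ is critical. Hence the order type is at least $\varepsilon_0$.*

(c) *The probability $35/82$ is critical, although $82/35\notin\mathcal A$.*

**Proof.** (a) Theorem 4 shows that no point of the interval $(p_0,p)$ is critical. So no $p$ is the limit of a strictly increasing sequence of critical points.

(b) We adapt the tree argument of [10, 2]. Consider finite trees built by Builder's rules with rational weights, in which each $X_\nu$ has weight $1$ and each $B_\nu$ has weight at most $u$. Say that such a tree *forces* $u$ if, for every $k$, every colouring by $k$-sets that satisfies (P2) puts at least $uk$ colours on some branch.

If a tree forces a rational $u$, then $1/u$ is critical. To see this, subdivide the votes into pieces of weight $1/m$, where $m$ is chosen so that $um$ is also an integer. When $l<uk$, Builder wins $\Gamma(m,um;k,l)$ by building this tree. Theorem 2 and the inclusion $\mathbf{Team}^m_{um}\mathbf{TxtEx}\subseteq\mathbf{Prob}^{1/u}\mathbf{TxtEx}$ give criticality.

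A single node forces $1$. Suppose $u$ arises by (R), and trees forcing the $u_i$ are given. If some $x_i=1$, then $u=u_i$. Otherwise attach the trees below a new root, letting the $i$-th inherit weight $x_i$ and subdividing votes where necessary. A branch through the $i$-th tree has weight at most $1-x_i+u_i=u$.

Given a colouring, let $y_i$ be the number of the root's colours that occur in the $i$-th tree. By (P2), $\sum y_i\le k$, so $y_i\le x_ik$ for some $i$. Some branch through that tree has at least $u_ik+k-y_i\ge uk$ colours.

(c) Give the root two children. The first inherits weight $16/35$ and is the root of a tree forcing $9/5$. The second, $\nu$, inherits the other $19/35$. Give $\nu$ four children, each of which inherits a quarter of the new votes of $\nu$ and nothing else. Every branch has weight at most $82/35$.

Suppose every branch has fewer than $82k/35$ colours. Then the first subtree uses more than $16k/35$ of the root's colours. So the number $j$ of colours of $\nu$ that are not colours of the root exceeds $16k/35$. By (P2), the children of $\nu$ share no colour with the root or with one another. One of them therefore shares at most $j/4$ colours with $\nu$. Its branch has at least $2k+3j/4>82k/35$ colours, a contradiction. Thus the tree forces $82/35$.

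Now suppose $82/35\in\mathcal A$, and consider the last step of a shortest derivation. It has $s\ge2$. Each $u_i$ is at least $47/35$, and hence at least $3/2$. The numbers $e_i=u_i-3/2$ have sum $1-11s/70$. For $s=2,\ldots,6$ this sum is
$$48/70,\quad 37/70,\quad 26/70,\quad 15/70,\quad 4/70,$$
and for larger $s$ it is negative. Each $e_i$ is therefore below $3/4$, and so has the form $1/2-1/a$ or $3/4-1/(2a)$ with $a\ge 2$ an integer. None of the five sums has either form, so at least two of the $e_i$ are nonzero.

The least nonzero values are $1/6$ and $1/4$. This excludes $s\ge4$, and it excludes three nonzero terms when $s=3$. So exactly two terms are nonzero, and each is less than $7/12$. Neither is $1/2$, since the other would then be $13/70$ or $2/70$. It follows that $11/35$ or $33/70$ is a sum of two unit fractions. The smaller denominator would be $4$, $5$ or $6$ in the first case, and $3$ or $4$ in the second. The remainders are $9/140$, $4/35$, $31/210$, $29/210$ and $31/140$. None is a unit fraction. ∎

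### 5.7 Team Language Identification with Success Ratio $\frac12$

At ratio $1/2$ the team in Theorem 4 can be given explicitly.

**Theorem 6** $\mathbf{Prob}^p\mathbf{TxtEx}\subseteq\mathbf{Team}^2_4\mathbf{TxtEx}^*$ *if and only if $p>12/25$.*

**Corollary 4** $\mathbf{Team}^j_{2j}\mathbf{TxtEx}\subseteq\mathbf{Team}^2_4\mathbf{TxtEx}^*$ *for every $j\ge1$.*

**Proof of Theorem 6.** Rule (R) derives $25/12$ from $3/2$ and $5/3$. So $12/25$ is critical, and the inclusion fails for $p\le12/25$. For the converse, by Lemma 2 and Theorem 1(b), it suffices to show that $\mathrm{Start}(u,4)$ is safe in $C_2$ for $1\le u<25/12$.

Call a part $x$ *viable* if $\|x\|+r\ge1$, where $r$ is the current reserve. This sum never increases during play. So a part that is not viable never leads to a call and needs no colours.

First, $\mathrm{Start}(r,2)$ is safe for $r<3/2$. After the call, the reserve is below $1/2$, so at most one part of a split is viable, and Painter gives it both colours. By Lemma 3, $(x,r;0,2)$ is safe whenever $\|x\|+r<3/2$.

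After the first call from $\mathrm{Start}(u,4)$ there is one generation, with $r<13/12$ and $f=2$. A part of mass at most $5/12$ therefore needs no colours. If just one part of a split is heavier than $5/12$, Painter gives it all her colours. If both are, she gives one colour to each. Each then has mass below $7/12$, so before the next call it cannot split into two parts heavier than $5/12$.

It remains to handle a call at mass $a<7/12$ with one colour. She keeps that colour and reaches
$$\bigl((a,1-a),\,r_1;\ (1,1),\,1\bigr),\qquad r_1<a+1/12.$$
Here
$$r_1<2/3\qquad\text{and}\qquad r_1+(1-a)/2<1. \tag{3}$$

From now on she keeps her colours at calls. If one part of a split is viable, she gives it every colour that can be anchored to it. If both are viable, she gives the older colour to a part with at most half of the second generation, and the younger colour to the other part. By (3), the former part contains some of the first generation, so this is legal.

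She can first be left with one colour on a viable part in only two ways.

*Case 1: Both parts of a split were viable.* The chosen part then has mass at most $r_1$.

*Case 2: The only viable part lacks the first generation.* It then has mass at most $1-a$ and carries the younger colour.

In both cases (3) puts the mass below $2(1-r_1)$. So no split before the next call has two viable parts. She can answer that call, since $f=1$. Afterwards the reserve is at most $2r_1-1$ in Case 1 and at most $r_1-a$ in Case 2. Both are below $1/2$, so again no split has two viable parts.

Finally, from the moment she is left with one colour, a viable part never loses a colour through anchoring. If her colour of the first generation were unanchored, mass plus reserve would be at most $(1-a)/2+r_1<1$. If her colour of the second generation were unanchored, it would be at most $r_1<1$. A colour of the third generation is anchored to every nonzero part. So after this call she keeps two colours as long as the position is viable, and no further call occurs. ∎

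## 6 Conclusions

Jain and Sharma suggested that teams fall short of probabilistic language learners because negative data are missing. Theorem 4 shows how little is missing. From positive data alone, a team with the same success ratio finds grammars that generate the whole language and only finitely many other strings. By (1), the number of these strings cannot be bounded in advance. Theorem 2 decides every comparison between an exact team and a team that is allowed finitely many errors.

Several questions remain. The compactness argument for Theorem 3 gives no explicit bound on the size of the team. We do not know whether the critical probabilities have order type exactly $\varepsilon_0$. Finally, our simulation uses the exactness of the given learner, and we make no claim about replacing a probabilistic learner whose own final grammars make errors.
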